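# The Leap of an Arrangement: The Optimal Dimension Exponent for Learning Functions of $k$ Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning an arbitrary bounded function of $k$ unknown affine halfspaces from noisy Gaussian examples in $\mathbb R^d$. Gaussian parity shows that low-degree methods need $d^{k/2}$ samples, whereas the best known algorithm for Boolean targets has dimension dependence $d^{\tilde O(k^5)}$. We close this gap: $n=(k/\epsilon)^{O(k)}d^{1\vee k/2}$ samples and $\mathrm{poly}(n)$ time suffice to reach squared error $\epsilon$, with no assumption on the halfspaces or on the rule that combines them. The main ingredient is an explicit polynomial of degree at most $k$ whose Gaussian integral is one over a chosen cell of a hyperplane arrangement and zero over every other cell. It shows that the generative leap exponent of Damian, Lee and Bruna is at most $k$ on this class, and it allows a uniform analysis of their kernel U-statistic. We also show that for $k\ge2$ and noisy labels, a factor $\epsilon^{-\Omega(k)}$ in front of $d^{k/2}$ is necessary for low-degree polynomials.

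## 1 Introduction

Our subject is the following regression problem.

**Definition 1.** A pair $(X,Y)$ is a *$k$-halfspace model* if $X\sim\gamma_d:=N(0,I_d)$, $Y\in[-1,1]$, and
$$f(x):=\mathbb E[Y\mid X=x]=g\big(\operatorname{sign}\ell_1(x),\dots,\operatorname{sign}\ell_k(x)\big),\qquad \ell_i(x)=w_i\cdot x+b_i,$$
for unit vectors $w_i$, biases $b_i\in\mathbb R$ and a map $g:\{\pm1\}^k\to[-1,1]$. We call $f$ a *function of $k$ halfspaces*.

The learner knows $k$, observes iid samples, and must approximate $f$ in $L^2(\gamma_d)$. The normals may be linearly dependent or arbitrarily close to each other. Examples include:

- *intersections and parities* of $k$ halfspaces;
- *decision trees* with $k$ linear splits;
- *threshold networks* of any depth with $k$ units in the first layer;
- any of these with *label noise* whose rate varies from cell to cell.

Ignoring computation, $\tilde O((dk+2^k)/\epsilon^2)$ samples suffice. For efficient algorithms, the basic question is: *what is the smallest exponent $e(k)$ such that $C(k,\epsilon)\,d^{e(k)}$ samples suffice for every function of $k$ halfspaces?*

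The parity $\operatorname{sign}(x_1\cdots x_k)$ gives $e(k)\ge k/2$ in the low-degree polynomial framework [DLB25]. Polynomial regression has an exponent that grows with $1/\epsilon$ [KOS08, PSW26]. For Boolean targets, Diakonikolas, Kane and Ma [DKM26] removed this growth, obtaining the exponent $\exp(O(k^4))$. Diakonikolas, Iakovidis, Kane and Ma [DIKM26] improved it to $\tilde O(k^5)$, with a prefactor quasi-polynomial in $1/\epsilon$. This is the best bound we know of.

We show that $e(k)=1\vee k/2$ is achievable, so that parity is the hardest case.

**Theorem 1 (Main Result).** *For all $d,k\ge1$ and $\epsilon\in(0,1/2]$, there is an algorithm that takes*
$$n=(k/\epsilon)^{O(k)}\,d^{1\vee k/2}$$
*samples from any $k$-halfspace model, runs in time $\mathrm{poly}(n)$, and returns $\hat f$ with $\mathbb E\|\hat f-f\|^2_{L^2(\gamma_d)}\le\epsilon$.*

Our starting point is the work of Damian, Lee and Bruna [DLB25]. They learn a multi-index model by conditioning on the directions found so far and reading new ones from a kernel U-statistic of Hermite tensors. For a fixed model $\mathsf P$, this takes $C(\mathsf P)d^{1\vee k^\star/2}$ samples. Here the *generative leap exponent* $k^\star$ is the largest Hermite order needed along the way. They show that $k^\star=k$ for parity and $k^\star\le2$ for intersections.

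Two things are missing for our question: a bound on $k^\star$ for a general rule $g$, and control of $C(\mathsf P)$, which comes from a compactness argument. We obtain both from one identity (Theorem 2). It gives $k^\star\le k$, and it gives estimates that do not deteriorate as the arrangement degenerates. Theorem 4 shows that the exponent $O(k)$ on $1/\epsilon$ also has the right order for low-degree methods.

**Related Works.** The algorithms of [DKM26, DIKM26] tolerate adversarial labels and non-Gaussian marginals, which we do not address. The same noise model is treated by the proper learner of [TV26], whose dimension dependence is $d^{\tilde O(k^2/\epsilon^2)}$. Without distributional assumptions, [APS26] achieves time $2^{\sqrt d(\log d)^{O(k)}}$.

For intersections, convexity makes two moments sufficient [Vem10, DKS18]. Exponents of order $k$ are known for two neighbouring classes: sums of $k$ bias-free ReLUs [DK24], and intersections of $k$ quadratic threshold functions [DKMRT26]. Both results show, as ours does, that moments of order $O(k)$ detect the relevant directions. Iterated subspace conditioning also appears in [CM20, DIKZ25]. The determinant that we use to measure progress is a variant of the elliptical potential from online learning.

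**Hypergeometric integrals.** Gaussian integrals over the cells of an arrangement were studied by Aomoto [Aom82]. Nondegeneracy of the period matrices of arrangements is a classical theme [Var89], and twisted period relations express their inverses through dual integrals [CM95]. The determinant in our proof is a two-point form of the Jacobian in [AF00]. Theorem 2 should be viewed as an explicit relation of this kind, and we do not claim the underlying duality as new. We need a version with no genericity assumption and no inverse Gram matrices, so we give a direct proof.

**Notation.** We write $\kappa=k/\epsilon\ge2$. The constant $C$ and all constants in $O(\cdot)$ are absolute. Euclidean norms are $|\cdot|$ and operator norms are $\|\cdot\|$. The dot product is extended bilinearly to complex vectors, and $\mathrm i=\sqrt{-1}$. The normalized Hermite tensors are $\mathbf h_j=(-1)^j\nabla^j\gamma/(\sqrt{j!}\,\gamma)$. They satisfy $\mathbb E\langle T,\mathbf h_j\rangle^2\le\|T\|_F^2$, with equality for symmetric $T$. For $G\sim\gamma_r$ and integers $p\ge1$, we use $\mathbb E|G|^p\le(r+p)^{p/2}$. Running times are in real arithmetic.

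**Paper outline.** Section 2 presents the identity and bounds the leap. Section 3 gives the lower bounds, Section 4 the algorithm, and Section 5 three applications. Proofs are in the appendices.

## 2 Reproducing Polynomials

Let $\ell_i(x)=w_i\cdot x+b_i$, $i\in[k]$, be any affine functions on $\mathbb R^r$. In Theorem 2, the $w_i$ need not be unit vectors and may vanish. Put $P=\prod_i\ell_i$, and call the connected components of $\{P\ne0\}$ *cells*. For $I\subseteq[k]$, let $G_I=\det(w_i\cdot w_{i'})_{i,i'\in I}$, with $G_\emptyset=1$.

For $\mu\in\mathbb R^r$ with $P(\mu)\neq0$, define
$$p_\mu(x)=e^{|\mu|^2/2}\;\mathbb E_{\xi\sim\gamma_r}\left[e^{\mathrm i\mu\cdot\xi}\sum_{I\subseteq[k]}G_I\prod_{i\notin I}\frac{\ell_i(x)}{\ell_i(\mu+\mathrm i\xi)}\prod_{i\in I}\frac1{\ell_i(\mu+\mathrm i\xi)^2}\right].\tag{1}$$
The denominators stay away from zero, since $\operatorname{Re}\ell_i(\mu+\mathrm i\xi)=\ell_i(\mu)$. Thus $p_\mu$ is a polynomial of degree at most $k$. It is real by the symmetry $\xi\mapsto-\xi$.

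**Theorem 2 (Reproducing Property).** *For every function $f$ that is constant on each cell,*
$$\mathbb E_{X\sim\gamma_r}[f(X)\,p_\mu(X)]=f(\mu).$$
*In particular, $\mathbb E\,p_\mu(X)=1$.*

For example, take $r=k=1$, $\ell_1(x)=x-b$ and $\mu>b$. Then (1) evaluates to $p_\mu(x)=1+x\,\mathbb P[X<b]/\gamma_1(b)$, which integrates to zero over $\{x<b\}$.

When $|w_i|\le1$, Hadamard's inequality gives $0\le G_I\le1$. The size of $p_\mu$ is then controlled by $|\mu|$ and the margins $|\ell_i(\mu)|$ alone. No angle between hyperplanes enters.

**The generative leap.** Suppose that the whole conditional law of $Y$ given $X$ depends only on a minimal subspace $U^\star$. For $S\subsetneq U^\star$, [DLB25] define $k(S)$ as the least $j\ge1$ such that $\mathbb E[\mathbf h_j(X_{U^\star\cap S^\perp})\mid Y,X_S]\ne0$. The exponent $k^\star$ is the maximum of $k(S)$ along a canonical flag of subspaces. Fixing $X_S$ turns an arrangement of $k$ hyperplanes into one of at most $k$ hyperplanes, so Theorem 2 applies on every slice.

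**Corollary 3 (Leap of an Arrangement).** *If the conditional law of $Y$ given $X$ depends only on the signs of $k$ affine functions, then $k(S)\le k$ for every $S\subsetneq U^\star$. Hence $k^\star\le k$.*

Parity attains this bound.

## 3 Lower Bounds for Low-Degree Polynomials

Fix $f_0:\mathbb R^r\to[-1,1]$ with Gaussian mean zero. We test between two laws for $n$ samples, with Gaussian inputs and labels in $\{\pm1\}$:

- $\mathbb H_0$: the labels are uniform and independent of the inputs.
- $\mathbb H_1$: a Haar-distributed frame $O\in\mathbb R^{d\times r}$ is drawn once, and $\mathbb E[Y\mid X]=f_0(O^\top X)$.

If $\mathbb E f_0^2\ge25\epsilon$, then a learner with the guarantee of Theorem 1 solves this test using $O(\epsilon^{-2})$ more samples. Indeed, clip $\hat f$ to $[-1,1]$. Under $\mathbb H_1$, Markov's inequality gives $\mathbb E_{X,Y}[Y\hat f(X)]\ge12\epsilon$ with probability at least $4/5$. Under $\mathbb H_0$, this correlation is zero.

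Let $\mathcal R_{\le D}$ be the projection of $d\mathbb H_1/d\mathbb H_0$, in $L^2(\mathbb H_0)$, onto functions of degree at most $D$ in the inputs. A bound $\|\mathcal R_{\le D}\|_2=1+o(1)$ excludes weak separation by polynomials of degree $D$ [BAH+22]. For polylogarithmic $D$, this is standard evidence of hardness, although it is not a proof against all algorithms.

**Theorem 4 (Low-Degree Lower Bounds).** *Let $2\le k\le d$ and $\epsilon\le4^{-k-5}/k$.*

*(i) For the parity of $k$ orthogonal halfspaces, $\|\mathcal R_{\le D}\|_2^2\le\exp\big(n(k^2D/d)^{k/2}\big)$.*

*(ii) There is a mean-zero function $f_0$ of $k$ parallel halfspaces with $\mathbb Ef_0^2\ge25\epsilon$ for which*
$$\|\mathcal R_{\le D}\|_2^2\le\exp\Big(n\,(4^{k+5}\epsilon)^{2k-2}\,(D^3/d)^{k/2}\Big).$$

Part (i) is a quantitative form of the bound in [DLB25], included for completeness. For fixed $k$ and polylogarithmic $D$, part (ii) requires $n=\tilde\Omega(\epsilon^{-(2k-2)}d^{k/2})$. Together with Theorem 1, this determines the complexity of the class in this framework as $\epsilon^{-\Theta(k)}d^{k/2}$, up to logarithms of $d$.

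## 4 Upper Bound via a Narrow Kernel

Fix a subspace $V$, and let $\Pi$ be the projection onto $V^\perp$. Write $x=(a,\bar x)\in V\oplus V^\perp$, and set
$$f_V(a)=\mathbb Ef(a,\bar X),\qquad\Delta(V)=\mathbb E\big(f(X)-f_V(X_V)\big)^2.$$
The residual $\Delta(V)$ cannot increase when $V$ grows. We seek a small $V$ with $\Delta(V)\le\epsilon$. We do not try to recover $\operatorname{span}(w_i)$, which cannot be done uniformly over the class.

Let $\phi_j(\bar x)$ be the Hermite tensor $\mathbf h_j(\bar x)$ of the space $V^\perp$, unfolded into a matrix whose rows are indexed by its first mode. Let $K(a,a')=\exp(-|a-a'|^2/2\sigma^2)$. From two independent batches of $n_0$ samples, form
$$U_j=\frac1{n_0^2}\sum_{s,s'=1}^{n_0}y_sy'_{s'}\,K(a_s,a'_{s'})\,\phi_j(\bar x_s)\phi_j(\bar x'_{s'})^\top,\qquad U(V)=\sum_{j=1}^k\frac{U_j+U_j^\top}2.$$
This is a two-sample version of the statistic in [DLB25], summed over orders. The matrices $M_j=\mathbb EU_j$ and $M(V)=\sum_jM_j$ are positive semidefinite on $V^\perp$.

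Conditioning on $V$ is needed if we stop at order $k$. For $f=(\operatorname{sign}x_1+\operatorname{sign}x_2)/2$, the Hermite coefficients of orders one and two reveal only the direction $e_1+e_2$.

The next two lemmas bound $M(V)$ from below and above. They do not require $V$ to be close to $\operatorname{span}(w_i)$.

**Lemma 5 (Signal).** *There is an absolute constant $C_0$ such that, with $\sigma=\kappa^{-C_0}$, every $V$ with $\dim V\le2k$ and $\Delta(V)\ge\epsilon$ satisfies $\operatorname{tr}M(V)\ge\kappa^{-O(k)}$.*

The proof uses the fact that (1) depends holomorphically on the slice $a$. A Taylor polynomial in $a$, multiplied by a Gaussian window, is then a test function of controlled norm in the reproducing kernel space of $K$.

**Lemma 6 (Alignment).** *Let $W$ be the matrix with rows $w_i^\top$. There is $1\le L_k\le(2k)^{O(k)}$ such that $M(V)\preceq L_k\,\Pi W^\top W\Pi$ for all $V$ and $\sigma$.*

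The rate in the next lemma is that of [DLB25]. We prove it separately because we need the dependence on $k$.

**Lemma 7 (Concentration).** *If $n_0\ge d^{1\vee k/2}$, then for all $V$ and $\sigma$,*
$$\mathbb E\|U(V)-M(V)\|\le2k\sqrt{d/n_0}+(2k)^{O(k)}\,d^{1\vee k/2}/n_0.$$

### 4.1 Iterating without Compounding Errors

**Algorithm 1.** *Input:* $k$, $\epsilon$, a batch size $n_0$, and samples.

1. Set $V=\{0\}$ and $\sigma=\kappa^{-C_0}$.
2. Repeat $\min(2k,d)$ times: compute $U(V)$ from $2n_0$ fresh samples, and add to $V$ a unit eigenvector $v\in V^\perp$ for its largest eigenvalue.
3. Partition $V$ into cubes of side $\epsilon/(2k)^{3/2}$, and draw $n_0$ fresh samples. Let $\hat f(x)$ be the average label in the cube containing $x_V$, or $0$ if that cube is empty.

A round-by-round perturbation analysis would lose a factor $\kappa^{O(k)}$ in each round, and hence $\kappa^{O(k^2)}$ in total. We avoid this by allowing $2k$ rounds and tracking a regularized determinant. By Lemma 6, $M(V)$ has rank at most $k$. Lemma 5 therefore gives $\lambda=\kappa^{-O(k)}\le1$ such that $\|M(V)\|\ge\lambda$ whenever $\dim V\le2k$ and $\Delta(V)\ge\epsilon$. Put
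$$\rho=\frac\lambda{8L_k},\qquad\eta=\frac{L_k\rho^2}4,\qquad\Gamma(V)=\det\big(\rho^2I_k+W\Pi W^\top\big).$$

**Lemma 8 (Progress).** *If $\|M(V)\|\ge\lambda$ and $\|U(V)-M(V)\|\le\eta$, then the vector chosen in step 2 satisfies $\Gamma(V+\mathbb Rv)\le(\rho/4)\,\Gamma(V)$.*

Hadamard's inequality and positivity give $\rho^{2k}\le\Gamma(V)\le2^k$ for every $V$. Since $2^k(\rho/4)^{2k}<\rho^{2k}$, such progress cannot occur $2k$ times. Theorem 1 follows from this observation in Appendix C.

## 5 Case Studies

### 5.1 Binary Classification

**Corollary 9.** *Let $Y\in\{\pm1\}$ be a Boolean function of $k$ halfspaces, flipped with an unknown probability that may depend on the cell. Then $(k/\epsilon)^{O(k)}d^{1\vee k/2}$ samples, and time polynomial in this number, give a classifier whose expected error is within $\epsilon$ of the Bayes error.*

In particular, this PAC learns arbitrary Boolean functions of $k$ halfspaces under the Gaussian in time $(dk/\epsilon)^{O(k)}$.

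### 5.2 Multiclass Linear Classifiers

Let the clean label be $\arg\max_{c\in[q]}(v_c\cdot x+t_c)$, and pass it through an unknown $q\times q$ noise matrix. For reaching error $\mathrm{OPT}+\epsilon$, [DIKZ25] record the upper bound $d^{\mathrm{poly}(q/\epsilon)}$ and prove a statistical query lower bound $d^{\Omega(q)}$. We remove $\epsilon$ from the exponent, with no condition on the noise matrix.

**Corollary 10.** *In this model, expected error $\mathrm{OPT}+\epsilon$ is achievable with $n=(q/\epsilon)^{O(q^2)}d^{1\vee q(q-1)/4}$ samples in time $\mathrm{poly}(n)$.*

### 5.3 Chow Parameters

A halfspace is determined by its moments of degree at most one. The following analogue compares two functions of halfspaces built on different arrangements.

**Corollary 11.** *If $f,f'$ are functions of $k$ halfspaces and $\mathbb E(f-f')^2\ge\epsilon$, then $\sum_{j=0}^{2k}\|\mathbb E[(f-f')\mathbf h_j]\|_F^2\ge(\epsilon/k)^{O(k)}$.*

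## 6 Conclusions

Every function of $k$ halfspaces can be learned with the dimension exponent of parity, and with a prefactor $(k/\epsilon)^{O(k)}$ that is uniform over the class. Three questions remain. The instance in Theorem 4(ii) has noisy labels, so noiseless Boolean targets may allow a better dependence on $\epsilon$. For $q$ classes, the exponent is only located between $\Omega(q)$ and $O(q^2)$. Finally, we do not know whether error $O(\mathrm{OPT})+\epsilon$ under adversarial labels is possible with exponent $k/2$.

## A Proofs of Section 2

**Proof of Theorem 2.** By linearity, it suffices to treat the indicator of a cell $\Omega$. We place $\mathbb E[\mathbf 1_\Omega p_\mu]$ in a family of integrals $J(\tau)$, show that $J$ is constant, and let $\tau\to\infty$.

*Step 1: the family.* For $\tau\ge1$, $x\in\mathbb R^r$ and $z=\mu+\mathrm i\xi$, define
$$Q(x)=\mu\cdot(x-\mu)+\tfrac\tau2(x-\mu)\cdot(x-\mu),\qquad E=e^{Q(z)-Q(x)}\frac{P(x)}{P(z)},$$
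$$t_i=\frac1{\ell_i(x)\ell_i(z)},\qquad B=\tau I+\sum_it_iw_iw_i^\top,\qquad J(\tau)=\frac1{(2\pi)^r}\int_\Omega\int_{\mathbb R^r}E\det B\;d\xi\,dx.$$
The Cauchy–Binet formula gives $\det B=\sum_I\tau^{r-|I|}G_I\prod_{i\in I}t_i$. Hence
$$E\det B=\tau^re^{Q(z)-Q(x)}\sum_I\tau^{-|I|}G_I\prod_{i\notin I}\frac{\ell_i(x)}{\ell_i(z)}\prod_{i\in I}\frac1{\ell_i(z)^2},\tag{2}$$
where $Q(z)-Q(x)=\mu\cdot(\mathrm i\xi-x+\mu)-\frac\tau2(|\xi|^2+|x-\mu|^2)$. At $\tau=1$, this exponent equals $\frac12(|\mu|^2-|\xi|^2-|x|^2)+\mathrm i\mu\cdot\xi$. Therefore $J(1)=\mathbb E[\mathbf 1_\Omega p_\mu]$.

*Step 2: the derivative in $\tau$ is a divergence.* Let $\mathcal D=\nabla_x+\nabla_z$. Then
$$\frac{\mathcal DE}E=\tau(z-x)+\sum_iw_i\Big(\frac1{\ell_i(x)}-\frac1{\ell_i(z)}\Big)=B(z-x).\tag{3}$$
Since $\mathcal Dt_i$ is a multiple of $w_i$, the tensor $T_{abc}=\mathcal D_aB_{bc}$ is fully symmetric. Wherever $B$ is invertible, its adjugate therefore satisfies
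$$\sum_a\mathcal D_a(\operatorname{adj}B)_{ab}=\det B\sum_{a,c,e}T_{ace}\big(B^{-1}_{ce}B^{-1}_{ab}-B^{-1}_{ac}B^{-1}_{eb}\big)=0.\tag{4}$$
The left side is rational, so it vanishes identically.

Let $u=\frac{x+z}2-\mu$, so that $\mathcal D_au_b=\delta_{ab}$, and define the vector field $\Theta=E\,(\operatorname{adj}B)\,u$. By (3) and (4),
$$\mathcal D\cdot\Theta=E\,\big[(\det B)\,(z-x)\cdot u+\operatorname{tr}\operatorname{adj}B\big].$$
Now $(z-x)\cdot u=\partial_\tau\big(Q(z)-Q(x)\big)$ and $\operatorname{tr}\operatorname{adj}B=\partial_\tau\det B$. Thus
$$\partial_\tau(E\det B)=\nabla_x\cdot\Theta-\mathrm i\,\nabla_\xi\cdot\Theta.\tag{5}$$

*Step 3: the boundary terms vanish.* Each $t_i$ multiplies a matrix of rank at most one, so every minor of $B$ has degree at most one in each $t_i$. The factor $P(x)$ therefore cancels all poles in $x$. Both $E\det B$ and the entries of $\Theta$ have the form $e^{Q(z)-Q(x)}P(z)^{-2}$ times a polynomial in $(x,z,\tau)$. Since $|P(z)|\ge|P(\mu)|>0$, they are smooth. They and their derivatives have Gaussian decay in $(x,\xi)$, locally uniformly in $\tau$.

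We may thus differentiate $J$ under the integral. The second term of (5) integrates to zero over $\xi$. The first gives the flux of $\Theta$ through the boundary of the convex polyhedron $\Omega$.

Each facet lies in some $\{\ell_i=0\}$ and has normal parallel to $w_i$. By the Sherman–Morrison formula, $w^\top\operatorname{adj}(B_0+tww^\top)=w^\top\operatorname{adj}B_0$. So $w_i^\top\operatorname{adj}B$ does not involve $t_i$, and the factor $\ell_i(x)$ of $P(x)$ survives in $w_i\cdot\Theta$. The flux through each facet is zero, and $J'(\tau)=0$.

*Step 4: the limit.* Substitute $x=\mu+x'/\sqrt\tau$ and $\xi=\xi'/\sqrt\tau$. The Jacobian cancels the factor $\tau^r$ in (2). As $\tau\to\infty$, the sum over $I$ tends to $1$, the exponential tends to $e^{-(|x'|^2+|\xi'|^2)/2}$, and $\mathbf 1_\Omega(x)\to\mathbf 1_\Omega(\mu)$. For $\tau\ge1$, the integrand is dominated by a constant multiple of $(1+|x'|)^ke^{|\mu||x'|-(|x'|^2+|\xi'|^2)/2}$. Hence $J(1)=\lim_{\tau\to\infty}J(\tau)=\mathbf 1_\Omega(\mu)$. ∎

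**Proof of Corollary 3.** Suppose that $k(S)>k$. The component of $X$ orthogonal to $U^\star$ is independent of $(X_{U^\star},Y)$. So $\mathbb E[\mathbf h_j(X_{S^\perp})\mid Y,X_S]=0$ for $1\le j\le k$.

Let $\mathcal T$ be bounded and measurable, and put $F(x)=\mathbb E[\mathcal T(Y)\mid X=x]$. For almost every $a\in S$, the slice $F(a,\cdot)$ is orthogonal to the Hermite polynomials of degrees $1,\dots,k$. It is also constant on the cells of the functions $\ell_i(a,\cdot)$. Theorem 2 gives, for almost every $\mu\in S^\perp$,
$$F(a,\mu)=\mathbb E[F(a,\cdot)\,p_\mu]=\mathbb E[F(a,\cdot)]\;\mathbb E[p_\mu]=\mathbb E[F(a,\cdot)].$$
Since $\mathcal T$ was arbitrary, the law of $Y$ given $X$ depends only on $X_S$. This contradicts the minimality of $U^\star$. ∎

## B Proofs of Section 3

**Proof of Theorem 4.** Let $T_j=\mathbb E[f_0\mathbf h_j]$. Suppose that $T_j=0$ for $j<k$, and put $A_D=\sum_{j\le D}\|T_j\|_F^2$.

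Given $O$, the likelihood ratio is $\prod_s(1+y_sf_0(O^\top x_s))$. Let $O'$ be an independent copy of $O$, and let $\theta=\|O^\top O'\|\le1$. Products of labels over distinct subsets are orthogonal, and so are Hermite tensors of distinct orders. Therefore
$$\|\mathcal R_{\le D}\|_2^2=\mathbb E\sum_{m\ge0}\binom nm\sum_{j_1+\dots+j_m\le D}\;\prod_{l=1}^m\big\langle T_{j_l},(O^\top O')^{\otimes j_l}T_{j_l}\big\rangle\le\sum_{m\le D/k}\frac{(nA_D)^m}{m!}\,\mathbb E\theta^{km}.$$
Each entry of $O^\top O'$ is distributed as a coordinate of a uniform unit vector, so its $L^p$ norm is at most $\sqrt{p/d}$ for $p\ge2$. Bounding $\theta$ by the Frobenius norm gives $\mathbb E\theta^p\le(r^2p/d)^{p/2}$. Hence
$$\|\mathcal R_{\le D}\|_2^2\le\exp\big(nA_D(r^2D/d)^{k/2}\big).\tag{6}$$

(i) A monomial of degree less than $k$ omits some coordinate, so it is orthogonal to parity. Apply (6) with $r=k$ and $A_D\le1$.

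(ii) Let $r=1$, $Z\sim\gamma_1$ and $\delta=4^{k+5}\epsilon\le1/k$. With $z_i=i\delta$, define
$$f_0(z)=2^{-k-1}\sum_{i=0}^{k-1}(-1)^{k-1-i}\binom{k-1}ie^{z_i^2/2}\big(\mathbf 1\{z>z_i\}-\mathbb P[Z>z_i]\big).$$
Then $|f_0|\le1$ and $\mathbb Ef_0=0$. The values of $f_0$ on $(-\infty,0)$ and $(0,\delta)$ differ by $2^{-k-1}$. These intervals have masses $1/2$ and at least $\delta/5$. So $\mathbb Ef_0^2\ge4^{-k-1}\delta/10\ge25\epsilon$.

Write $\mathrm{He}_j=\sqrt{j!}\,\mathbf h_j$. We have $\mathbb E[\mathbf 1\{Z>z\}\mathrm{He}_j(Z)]=\mathrm{He}_{j-1}(z)\gamma_1(z)$. Thus $\mathbb E[f_0\mathrm{He}_j]$ is $2^{-k-1}(2\pi)^{-1/2}$ times the $(k-1)$-st finite difference of $\mathrm{He}_{j-1}$ with step $\delta$. This difference vanishes for $j<k$. For $j\ge k$, it equals
$$\delta^{k-1}\frac{(j-1)!}{(j-k)!}\,\mathrm{He}_{j-k}(z^*)\quad\text{for some }z^*\in[0,1].$$
Cramér's inequality $|\mathrm{He}_m(z)|\le1.09\sqrt{m!}\,e^{z^2/4}$ now gives $T_j^2\le\delta^{2k-2}j^{k-2}$. Hence $A_D\le\delta^{2k-2}D^{k-1}$, and (6) applies. ∎

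## C Proofs of Section 4

Throughout, $\zeta_j(a)=\mathbb E[f(a,\bar X)\mathbf h_j(\bar X)]$, so $\|\zeta_j(a)\|_F\le1$ by Bessel's inequality. Let $H=\operatorname{span}(\Pi w_1,\dots,\Pi w_k)$, and let $Z$ be the projection of $X$ onto $H$. Both $f$ and the $\ell_i$ depend on $\bar X$ only through $Z$, and we write $f(a,z)$ and $\ell_i(a,z)$ accordingly.

**Proof of Lemma 5.** Identify $V$ with $\mathbb R^t$, where $t\le2k$, and put $m=\epsilon/(32k)$.

*Step 1: two points on one slice.* Draw independent standard Gaussians $a_0\in V$ and $\mu,\mu'\in H$. Set $R=f(a_0,\mu)-f(a_0,\mu')$. Since $\mathbb ER^2=2\Delta(V)\ge2\epsilon$ and $R^2\le4$, we have $\mathbb P[R^2\ge\epsilon]\ge\epsilon/4$.

The $2k$ variables $\ell_i(a_0,\mu)$ and $\ell_i(a_0,\mu')$ are Gaussian with variance one. The probability that one of them lies in $(-m,m)$ is at most $2km=\epsilon/16$. Also, $\chi=|a_0|^2+|\mu|^2+|\mu'|^2$ satisfies $\mathbb Ee^{\chi/4}\le4^k$. By Markov's inequality, we can therefore fix $a_0,\mu,\mu'$ such that
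$$|R|\ge\sqrt\epsilon,\qquad|\ell_i(a_0,\mu)|,\,|\ell_i(a_0,\mu')|\ge m\ \text{ for all }i,\qquad e^{\chi/4}\le16\cdot4^k/\epsilon.$$
In particular, $\chi=O(\kappa)$ and $e^{\chi/2}\le\kappa^{O(k)}$.

*Step 2: a holomorphic family.* For $u\in\mathbb C^t$ with $|u|<m$, let $p^u_\mu$ be the polynomial on $H$ given by (1) for the functions $\ell_i(a_0+u,\cdot)$. It is holomorphic in $u$. For $|u|\le m/2$,
$$|\ell_i(a_0+u,\mu+\mathrm i\xi)|\ge\tfrac12|\ell_i(a_0,\mu)|,\qquad|\ell_i(a_0+u,z)|\le\tfrac32|\ell_i(a_0,\mu)|+|z-\mu|.$$
Since $0\le G_I\le1$, it follows that
$$|p^u_\mu(z)|\le e^{|\mu|^2/2}\Big(3+\frac{2|z-\mu|}m+\frac4{m^2}\Big)^k.$$
The same holds for $\mu'$. So $q_u=p^u_\mu-p^u_{\mu'}$ satisfies $\|q_u\|_2\le A_0:=\kappa^{C_1k}$ on this ball, where $\|\cdot\|_2$ is the Gaussian $L^2$ norm and $C_1$ is absolute.

For real $u$ in the ball, replacing $a_0$ by $a_0+u$ changes no sign at $\mu$ or $\mu'$. Theorem 2 then gives
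$$\mathbb E\,q_u(Z)=0,\qquad\mathbb E[f(a_0+u,Z)\,q_u(Z)]=R.\tag{7}$$

*Step 3: truncation.* Expand $q_u=\sum_\beta u^\beta q^{(\beta)}$. Each $q^{(\beta)}$ is a real polynomial of degree at most $k$, and has mean zero by (7). Cauchy's estimates, on complex lines and on a polydisc respectively, give
$$\Big\|\sum_{|\beta|=l}u^\beta q^{(\beta)}\Big\|_2\le A_0\Big(\frac{2|u|}m\Big)^l,\qquad\|q^{(\beta)}\|_2\le A_0\Big(\frac{2\sqrt t}m\Big)^{|\beta|}.\tag{8}$$
Let $T_u=\sum_{|\beta|<k}u^\beta q^{(\beta)}$. We claim that for every $u\in\mathbb R^t$,
$$\big|\mathbb E[f(a_0+u,Z)\,T_u(Z)]-R\big|\le4A_0\,(4|u|/m)^k.\tag{9}$$
For $|u|\le m/4$, use (7) and sum (8) over $l\ge k$. For $|u|>m/4$, the left side is at most $2+A_0\sum_{l<k}(2|u|/m)^l\le2+2A_0(4|u|/m)^k$, which also gives (9).

*Step 4: localization.* Let $\omega(a)=K(a,a_0)$. Then
$$N:=\mathbb E\,\omega(X_V)=\Big(\frac{\sigma^2}{1+\sigma^2}\Big)^{t/2}e^{-|a_0|^2/(2+2\sigma^2)}\ge(\sigma/2)^{2k}e^{-\chi/2}.$$
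Under the probability density $\omega\gamma_t/N$, the vector $u=a-a_0$ is Gaussian. Its mean has norm at most $\sigma^2|a_0|$, and its covariance is at most $\sigma^2I$. So its $k$-th absolute moment is at most $(C\sigma\sqrt\kappa)^k$.

Choose $C_0$ large enough that $4A_0(4C\sigma\sqrt\kappa/m)^k\le\sqrt\epsilon/2$ and $4t^2k\sigma^2/m^2\le1/2$. Averaging (9) gives
$$\big|\mathbb E\big[f(X)\,\omega(X_V)\,T_{X_V-a_0}(Z)\big]\big|\ge N\sqrt\epsilon/2.\tag{10}$$

*Step 5: comparison with the kernel.* Put $\psi_\beta(a)=\omega(a)\big((a-a_0)/\sigma\big)^\beta/\sqrt{\beta!}$. Then $K(a,a')=\sum_\beta\psi_\beta(a)\psi_\beta(a')$, so
$$\operatorname{tr}M(V)=\sum_\beta\sum_{j=1}^k\big\|\mathbb E[f(X)\psi_\beta(X_V)\mathbf h_j(\bar X)]\big\|_F^2.$$
The test function in (10) equals $\sum_{|\beta|<k}\sigma^{|\beta|}\sqrt{\beta!}\,\psi_\beta(X_V)\,q^{(\beta)}(Z)$. Each $q^{(\beta)}$ has Hermite components only in degrees $1,\dots,k$. By Cauchy–Schwarz and (8),
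$$\frac{N^2\epsilon}4\le\operatorname{tr}M(V)\sum_{|\beta|<k}\sigma^{2|\beta|}\beta!\,\|q^{(\beta)}\|_2^2\le\operatorname{tr}M(V)\,A_0^2\sum_{l\ge0}\Big(\frac{4t^2k\sigma^2}{m^2}\Big)^l.$$
Here we used $\beta!\le k^{|\beta|}$, and that at most $t^l$ multi-indices have $|\beta|=l$. The last series is at most $2$. Hence $\operatorname{tr}M(V)\ge N^2\epsilon/(8A_0^2)\ge\kappa^{-O(k)}$. ∎

**Proof of Lemma 6.** Fix $v\in V^\perp$ and $1\le j\le k$. Since $0\le K\le1$,
$$v^\top M_jv\le\big(\mathbb E\|\zeta_j(X_V)[v]\|_F\big)^2.$$
Differentiating the Gaussian density gives
$$\sqrt j\,\zeta_j(a)[v]=\lim_{\tau\downarrow0}\tau^{-1}\,\mathbb E\big[\big(f(a,\bar X+\tau v)-f(a,\bar X)\big)\mathbf h_{j-1}(\bar X)\big].$$
The difference depends on $\bar X$ only through $Z$. So we may replace $\mathbf h_{j-1}(\bar X)$ by its conditional mean, which is the Hermite tensor $\mathbf h_{j-1}(Z)$ of the space $H$.

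For $G$ standard Gaussian on $H$, we have $\sqrt{l!}\,\mathbf h_l(z)=\mathbb E(z+\mathrm iG)^{\otimes l}$. This gives $\|\mathbf h_{j-1}(z)\|_F\le(|z|+\sqrt{2k})^k$. Moreover,
$$|f(X+\tau v)-f(X)|\le2\sum_i\mathbf 1\{|\ell_i(X)|\le\tau|w_i\cdot v|\}.$$
Given $w_i\cdot X=s$, the vector $Z$ is Gaussian, with mean of norm at most $|s|$ and covariance at most $I_H$. So the conditional mean of $(|Z|+\sqrt{2k})^k$ is at most $(|s|+2\sqrt{2k})^k$. By Fatou's lemma,
$$\mathbb E\|\zeta_j(X_V)[v]\|_F\le4\sum_i|w_i\cdot v|\;\sup_s\gamma_1(s)\big(|s|+2\sqrt{2k}\big)^k\le(2k)^{O(k)}|Wv|.$$
Squaring and summing over $j$ proves the lemma. ∎

For Lemma 7 we use three standard facts.

- **(F1)** Let $(y_s,\Xi_s)$ be independent pairs, with $|y_s|\le1$ and $\Xi_s$ integrable, and let $\varepsilon_s$ be independent random signs. For any continuous seminorm, $\mathbb E\|\sum_s(y_s\Xi_s-\mathbb Ey_s\Xi_s)\|\le2\,\mathbb E\|\sum_s\varepsilon_s\Xi_s\|$. This is symmetrization followed by contraction [LT91, Lemma 6.3 and Theorem 4.4].
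- **(F2)** For a standard Gaussian matrix $G$ and fixed $A,B$, we have $\mathbb E\|AGB\|\le\|A\|_F\|B\|+\|A\|\|B\|_F$ [HMT11, Proposition 10.1].
- **(F3)** For independent positive semidefinite $N\times N$ matrices $T_s$, we have $\mathbb E\|\sum_sT_s\|\le2\|\sum_s\mathbb ET_s\|+C\log(2N)\,\mathbb E\max_s\|T_s\|$ [Tro16, Theorem 5.1].

**Proof of Lemma 7.** Write $n=n_0$ and fix $j\le k$. Let $\Psi$ be a feature map for $K$, so that $|\Psi(a)|=1$. Put
$$\Phi=\frac1n\sum_sy_s\,\phi_j(\bar x_s)\otimes\Psi(a_s)^\top,\qquad\bar\Phi=\mathbb E\Phi,$$
and define $\Phi'$ from the second batch. Then $U_j=\Phi\Phi'^\top$ and $M_j=\bar\Phi\bar\Phi^\top$. Also, $\|\bar\Phi\|_F\le\mathbb E\|\zeta_j(X_V)\|_F\le1$. Decompose
$$U_j-M_j=(\Phi-\bar\Phi)\bar\Phi^\top+\bar\Phi(\Phi'-\bar\Phi)^\top+(\Phi-\bar\Phi)(\Phi'-\bar\Phi)^\top.$$

*Linear terms.* We have $(\phi_j(\bar x)\otimes\Psi(a)^\top)\bar\Phi^\top=\phi_j(\bar x)F(a)$ for a matrix $F(a)$ with $\|F(a)\|_F\le1$. The entries of this product are $\langle\mathbf h_j(\bar x),e_\alpha\otimes F(a)e_{\alpha'}\rangle$. As $\bar X$ is independent of $X_V$, their second moments sum to at most $d$. Since $|y_s|\le1$, each linear term has expected Frobenius norm at most $\sqrt{d/n}$.

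*Decoupling.* Let $g^{(1)},\dots,g^{(j)}$ be independent standard Gaussians in $V^\perp$, and let $\bar x=j^{-1/2}\sum_lg^{(l)}$. Then
$$\mathbf h_j(\bar x)=\sqrt{j^j/j!}\;\mathbb E\big[g^{(1)}\otimes\dots\otimes g^{(j)}\mid\bar x\big].$$
Indeed, for every $\theta$, both sides integrate to $\theta^{\otimes j}/\sqrt{j!}$ against $e^{\theta\cdot\bar x-|\theta|^2/2}$.

Apply (F1), this identity and Jensen's inequality to each batch in turn. The signs can be absorbed into $g^{(1)}$, and $j^j/j!\le e^j$. We obtain
$$\mathbb E\|(\Phi-\bar\Phi)(\Phi'-\bar\Phi)^\top\|\le4e^jn^{-2}\,\mathbb E\|G^\top(\mathbf K\circ A)G'\|.$$
Here $G$ and $G'$ have rows $g^{(1)}_s$ and $g'^{(1)}_s$, and $\mathbf K_{ss'}=K(a_s,a'_{s'})$. The matrix $A$ has entries $A_{ss'}=\pi_s\cdot\pi'_{s'}$, where $\pi_s=g^{(2)}_s\otimes\dots\otimes g^{(j)}_s$. These four matrices are independent.

The entrywise product $\mathbf K\circ A$ is obtained from $A\otimes I$ by composing with the isometries $e_s\mapsto e_s\otimes\Psi(a_s)$ and $e_s\mapsto e_s\otimes\Psi(a'_s)$. So its operator norm is at most $\|A\|$. Its Frobenius norm is at most $\|A\|_F$, and $\mathbb E\|A\|_F\le nd^{(j-1)/2}$. Two applications of (F2) give
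$$n^{-2}\,\mathbb E\|G^\top(\mathbf K\circ A)G'\|\le\frac{2\sqrt d\,\mathbb E\|A\|_F+d\,\mathbb E\|A\|}{n^2}\le\frac{2d^{j/2}}n+\frac{d\,\mathbb E\|A\|}{n^2}.\tag{11}$$

*The norm of $A$.* For $j=1$, we have $\|A\|=n$. For $j=2$, we have $\mathbb E\|A\|\le(\sqrt n+\sqrt d)^2\le4n$.

Now let $j\ge3$, so that $n\ge d^{3/2}$ and $d^{j-1}\le n^2$. Put $\Lambda=C\log(2n)$, with $C$ large. For independent standard Gaussians $g,g'$, the $L^p$ norms of $|g|^2$ and $(g\cdot g')^2$ are $O(pd)$ and $O(p^2d)$. Taking $p=2\log(2n)$ gives
$$\mathbb E\max_s|\pi'_s|^2\le(\Lambda d)^{j-1},\qquad\mathbb E\max_{s,s'}A_{ss'}^2\le(\Lambda^2d)^{j-1}.$$
Let $R'$ be the matrix with rows $\pi'_s$. Since $\mathbb E\pi_s\pi_s^\top=I$, (F3) gives $\mathbb E\|R'\|^2\le2n+\Lambda^jd^{j-1}$. Given $R'$, the rows $R'\pi_s$ of $A$ are independent, with second moment matrix $R'R'^\top$. A second use of (F3) gives
$$\mathbb E\|A\|^2\le2n\,\mathbb E\|R'\|^2+\Lambda n\,\mathbb E\max_{s,s'}A_{ss'}^2\le4n^2+3\Lambda^{2j}nd^{j-1}.$$
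Therefore
$$\frac{d\,\mathbb E\|A\|}{n^2}\le\frac{2d}n+\frac{2d^{j/2}}n\,\Lambda^j\sqrt{d/n}.$$
Finally, $\Lambda^j\sqrt{d/n}\le\Lambda^jn^{-1/6}\le(2j)^{O(j)}$ for all $n$. Insert these bounds into (11) and sum over $j$. ∎

**Proof of Lemma 8.** Let $S=\Pi W^\top W\Pi$, viewed as an operator on $V^\perp$. Adding $v$ replaces $\Pi$ by $\Pi-vv^\top$. The matrix determinant lemma and the Woodbury identity give
$$\frac{\Gamma(V+\mathbb Rv)}{\Gamma(V)}=1-v^\top W^\top\big(\rho^2I+W\Pi W^\top\big)^{-1}Wv=v^\top\big(I+S/\rho^2\big)^{-1}v.$$
The top eigenvalue of $U(V)$ is at least $\lambda-\eta\ge\lambda/2$, and all its eigenvalues are at least $-\eta$. Hence $M(V)\succeq\frac\lambda2vv^\top-2\eta I$. By Lemma 6,
$$I+\frac S{\rho^2}\succeq I+\frac{M(V)}{L_k\rho^2}\succeq\frac12I+\frac\lambda{2L_k\rho^2}\,vv^\top.$$
The ratio is therefore at most $2L_k\rho^2/\lambda=\rho/4$. ∎

**Proof of Theorem 1.** Run Algorithm 1 with $n_0=\lceil\kappa^{C_2k}d^{1\vee k/2}\rceil$, for a large absolute constant $C_2$.

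*The subspace.* If $d\le2k$, then the final subspace is $\mathbb R^d$ and its residual is zero. Otherwise, note that $\eta\ge\kappa^{-O(k)}$ and that each round uses fresh samples. By Lemma 7 and Markov's inequality, with probability at least $1-\epsilon$, all $2k$ rounds satisfy $\|U(V)-M(V)\|\le\eta$.

On this event, suppose that the final residual exceeds $\epsilon$. Then so does every earlier residual, and Lemma 8 applies $2k$ times. This contradicts $\rho^{2k}\le\Gamma\le2^k$. Since $\Delta\le1$, the final subspace satisfies $\mathbb E\Delta(V)\le2\epsilon$.

*Discretization.* Condition on $V$, and let $\bar f$ be the conditional mean of $Y$ given the cube containing $X_V$. Let $a,a'$ be conditionally independent copies of $X_V$ given that cube. Then $|a-a'|\le\epsilon/(2k)$. By Jensen's inequality,
$$\mathbb E(f_V-\bar f)^2\le\tfrac12\mathbb E\big(f(a,\bar X)-f(a',\bar X)\big)^2\le2\sum_i\mathbb P\big[|\ell_i(X)|\le\epsilon/(2k)\big]\le\epsilon.$$

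*Estimation.* A cube of mass $p$ that receives $\nu$ samples has mean squared error at most $\min(1,2/(\nu+1))$. The expectation of this bound is at most $\min(1,2/(n_0p))$. The ball of radius $\sqrt{2k/\epsilon}$ in $V$ has mass at least $1-\epsilon$ and meets $\kappa^{O(k)}$ cubes. Hence $\mathbb E\|\hat f-\bar f\|_2^2\le\kappa^{O(k)}/n_0+\epsilon\le2\epsilon$.

The three errors $f-f_V$, $f_V-\bar f$ and $\bar f-\hat f$ are orthogonal, so $\mathbb E\|\hat f-f\|_2^2\le5\epsilon$. Replacing $\epsilon$ by $\epsilon/5$ gives the stated accuracy. The algorithm uses at most $n=(4k+1)n_0$ samples. Forming each $U(V)$ directly takes $(2k)^{O(k)}n_0^2d^{k+1}$ operations, so the total time is $\mathrm{poly}(n)$. ∎

## D Proofs of Section 5

**Proof of Corollaries 9 and 10.** Let the label take $q$ values, and put $f_c(x)=\mathbb P[Y=c\mid X=x]$. In Corollary 9, each $f_c$ is a function of $k$ halfspaces. In Corollary 10, it is a function of the at most $\binom q2$ nonconstant pairwise comparisons.

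Apply Theorem 1 to each label $\mathbf 1\{Y=c\}$ with accuracy $(\epsilon/q)^2$, and predict $\arg\max_c\hat f_c$. The excess error over the Bayes classifier is at most $\sum_c\|\hat f_c-f_c\|_{L^1(\gamma_d)}$, whose expectation is at most $\epsilon$. The Bayes error is at most $\mathrm{OPT}$. ∎

**Proof of Corollary 11.** The function $F=(f-f')/2$ is a function of $2k$ halfspaces with $\mathbb EF^2\ge\epsilon/4$. If $(\mathbb EF)^2\ge\epsilon/8$, the term $j=0$ suffices. Otherwise $\operatorname{Var}F\ge\epsilon/8$. Apply Lemma 5 to $F$ with $V=\{0\}$, for which $\operatorname{tr}M(V)=\sum_{j=1}^{2k}\|\mathbb E[F\mathbf h_j]\|_F^2$. ∎
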